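\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill$\square$}
\begin{document}

\title{Forgetting Can Replace Exploration: Stability of Greedy Max-Weight for Affinity Scheduling with Unknown Service Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A scheduler that does not know the service rates can estimate them from completed tasks and treat the estimates as exact. Such a greedy scheduler may abandon a fast server after a few slow tasks and never correct its error. Yekkehkhany and Nagi therefore added forced exploration, and asked when it can be left out. We show that exploration can be left out if the estimator is made worse. We study non-preemptive Max-Weight with Poisson arrivals, one queue per task type, and an arbitrary positive matrix of service rates. Suppose first that service times are exponential. If the matrix has rank at least two, then on an open subset of the capacity region every consistent estimator based on the samples of one type--server pair lets the queues grow linearly with positive probability. If the scheduler instead uses the last observed service time, or the average of the last $k$ for any fixed $k$, the system is rate stable on the whole capacity region, and positive recurrent there outside finitely many hyperplanes. This holds for general service times under an integral condition on their tails, provided that no initial estimate exceeds the largest possible service time. For $k=1$, any pair of laws that violates the condition can be embedded in an unstable system. The stationary mean queue length can be infinite. Under the same assumptions, greedy use of the longest service time seen so far gives a steady-state mean of $O(1/(1-\rho))$ at every load $\rho<1$.
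\end{abstract}}
\maketitle

\section{Introduction}

In affinity scheduling, the speed at which a task is processed depends on both its type and its server. Max-Weight stabilizes such a system without knowing the arrival rates \cite{TE,Stolyar}, but it needs the service rates. The obvious remedy is to estimate them from completed tasks and to substitute the estimates into the rule. We call the result a \emph{greedy} scheduler.

A greedy scheduler observes only the assignments that it makes. Yekkehkhany and Nagi \cite{YN} describe a debate over whether this ``natural learning'' is enough. They give a two-server example in which wrong initial estimates destabilize both Max-Weight and their GB-PANDAS algorithm. They conclude that exploration is needed in general, and they ask for conditions under which it is not. Similar examples appear in \cite{KAJS,YSY}. The guarantees that we know of for general rate matrices use forced sampling or confidence bonuses. Those that use neither restrict the system, for example to a single server, to a tree, or to a rate matrix of rank one.

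We give a condition that involves only the tails of the service times and places no structure on the positive rate matrix. It applies to the following rule. A free server takes a task of the type that maximizes
\[
\frac{\text{queue length of the type}}{\text{duration of this server's last task of the type}}.
\]
The rule has no clock, no random choice, and no parameter. An estimate that is not used never changes, and one that is used never improves. One would expect to lose capacity both to abandoned servers and to noise. In fact the noise ends the abandonment, and the abandonment filters the noise.

Our results are for Poisson arrivals and non-preemptive service from central queues.
\begin{itemize}
\item \textbf{Forgetting suffices} (Theorem \ref{main}). Estimate each mean service time by any monotone, scale-equivariant statistic of the last $k$ samples. Assume the tail condition \eqref{T}, and initial estimates no larger than the largest possible service times. Then greedy Max-Weight is rate stable on the entire capacity region. It is positive recurrent there outside finitely many hyperplanes. The condition holds when the service times at each server are rescalings of one exponential, gamma, Weibull, log-normal, or bounded law.
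\item \textbf{A steady-state bound of the usual order is attainable} (Theorem \ref{longest}). Under the same assumptions, the longest service time seen so far is an estimator that gives a steady-state mean queue length of $O(1/(1-\rho))$ at every load $\rho<1$.
\item \textbf{Consistency is fatal} (Theorem \ref{consistent}). Suppose that service times have positive densities on $(0,\infty)$ and the rate matrix has rank at least two. Then every consistent estimator based on the samples of one type--server pair fails, with positive probability, on an open subset of the capacity region.
\item \textbf{The tail condition is sharp} (Theorem \ref{sharp}). For $k=1$, any two laws that violate it can be placed at one server of a two-server system that is unstable inside its capacity region.
\end{itemize}
For exponential service, greedy Max-Weight is thus never throughput-optimal with the mean of all samples, unless the rate matrix has rank one. With the mean of the last $k$ samples it loses no throughput, for any $k$.

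Section \ref{model} gives the model and the tail condition. Section \ref{algorithm} describes the algorithm. Section \ref{stability} proves the positive results and Section \ref{limits} the negative ones. Section \ref{related} discusses related work, and Section \ref{conclusion} concludes. The lemmas are proved in the Appendix.

\section{System Model}\label{model}

There are $N$ task types and $M$ servers, and time is continuous. A pair $e=(i,m)$ of a type and a server is called a \emph{link} of server $m$. We write $|\cdot|$ and $\|\cdot\|$ for the $L^1$ and $L^2$ norms.

\textbf{Service time distribution:} The $l$th task served on link $e$ takes time $X_e(l)/\mu_e$, where $\mu_e>0$. The \emph{samples} $X_e(1),X_e(2),\dots$ are independent copies of a positive random variable $X_e$ with mean one. Put $\bar F_e(x)=P(X_e\ge x)$. The rates form the matrix $B_\mu=(\mu_{i,m})$, whose extreme entries are $\mu_{\min}$ and $\mu_{\max}$.

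\textbf{Task arrival:} Tasks of type $i$ arrive in a Poisson process of rate $\lambda_i>0$. All arrival processes and sample sequences are independent. The scheduler knows none of the rates or laws.

\textbf{Queueing structure:} Each type has its own queue, and $Q_i(t)$ counts the waiting tasks of type $i$. Service is non-preemptive, and $R_m(t)$ is the remaining service time at server $m$. A free server starts a task whenever $Q\ne0$. Servers that are free simultaneously choose one at a time, in a fixed order.

\subsection{Capacity Region}

For a set $G$ of links, let $\mathcal P(G)$ be the polytope of vectors $d$ such that $0\le d_i\le\sum_m x_{i,m}\mu_{i,m}$ for some $x\ge0$ that is supported on $G$ and has $\sum_i x_{i,m}\le1$ for all $m$. The load on $G$ is
\[
\rho_G=\inf\{a>0:\lambda\in a\mathcal P(G)\}\in(0,\infty].
\]
Call $G$ \emph{feasible} if $\rho_G<1$. Let $\rho$ be the load on the set of all links. The capacity region is $\Lambda=\{\lambda:\rho<1\}$, as in \cite{YN}. The system is \emph{rate stable} if $\E|Q(t)|/t\to0$.

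\begin{definition}
An arrival rate vector is \emph{regular} if $\rho_G\ne1$ for every set $G$ of links.
\end{definition}

The other vectors lie on the boundaries of finitely many polytopes, and hence in finitely many hyperplanes.

\subsection{The Tail Condition}

\begin{definition}
The service times satisfy the \emph{tail condition} if, for every server $m$, all types $i,j$ (possibly equal), and every $r\in(0,1)$,
\begin{equation}\label{T}
\E\left[\frac{1}{\bar F_{j,m}(rX_{i,m})}\right]<\infty. \tag{T}
\end{equation}
\end{definition}

The left side is the expected number of samples of one link needed to reach $r$ times an independent sample of the other.

Suppose that the samples of all links of a server have the same law, which may depend on the server. If it is exponential, the expectation is $1/(1-r)$. Direct estimates show that it is also finite for gamma, Weibull, log-normal, and bounded laws. It is infinite for Pareto laws. The condition also fails for mismatched tails, such as an exponential and an Erlang law at the same server.

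We use two consequences of \eqref{T}. First, all links of server $m$ have the same right endpoint $\bar x_m=\operatorname{ess\,sup}X_{i,m}\le\infty$. Second, all moments are finite, because for an unbounded law
\[
\frac{\bar F_e(x)}{\bar F_e(x/2)}\le\E\left[\frac1{\bar F_e(X_e/2)};\,X_e\ge x\right]\to0 .
\]

\section{The Greedy Max-Weight Algorithm}\label{algorithm}

Each link holds an estimate $\widehat T_e>0$ of its mean service time. The estimate changes only when a task is completed on that link.

\textbf{Greedy Max-Weight Scheduling Policy:} A free server $m$ starts a task of a type in
\[
\arg\max_i\ Q_i/\widehat T_{i,m},
\]
with ties broken in a fixed order. We consider three kinds of estimators.
\begin{itemize}
\item \textbf{Window estimator:} The link stores its last $k$ service times, and $\widehat T_e$ is a function $g$ of them. The function $g:(0,\infty)^k\to(0,\infty)$ is continuous, non-decreasing, and homogeneous of degree one. It is the same for all links. Examples are the last value, a weighted mean, the harmonic mean, and the median.
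\item \textbf{Longest-sample estimator:} $\widehat T_e$ is the maximum of an initial value and all service times seen on $e$.
\item \textbf{Consistent estimator:} After $l$ tasks, $\widehat T_e$ is a positive measurable function $g_{e,l}$ of their service times. For every value of $\mu_e$, it tends to $1/\mu_e$ almost surely as $l\to\infty$.
\end{itemize}
For the first two kinds, the initial stored values are \emph{admissible} if none exceeds $\operatorname{ess\,sup}X_e/\mu_e$. This is no restriction when service times are unbounded. When they are bounded, it holds if the initial values are real observations. The example in \cite{YN}, which has deterministic service times, shows that some such restriction is needed.

\textbf{Remark.} The mechanism can be seen with one server, two types, exponential samples, and $k=1$. Hold the true weights $\mu_{i,m}Q_i$ fixed at $1$ and $\beta<1$. The server stays with a type until it draws a sample so long that the other type looks better. That sample is then stored, and it sets a higher bar for the next switch. When the bar is $y$, the two runs take about $e^y$ and $e^{\beta y}$ tasks. The bar keeps rising, so the share of the worse type tends to zero. In the queueing system the weights move, and a sample stored while the queues were long can block a necessary link after they have drained. The proof has to control these stale samples.

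\subsection{Queue Dynamics under Greedy Max-Weight}

Call $Y_e=\mu_e\widehat T_e$ the \emph{reading} of link $e$. Server $m$ maximizes $\mu_{i,m}Q_i/Y_{i,m}$. For a window estimator, $Y_e=g(\xi_e)$, where $\xi_e$ is the vector of stored service times multiplied by $\mu_e$.

In the analysis we record a sample when its service starts. This changes no decision, since the only server that reads it is busy until the service ends. With a window estimator, $Z=(Q,R,\xi)$ is a Markov process on the admissible states.

Whatever the initial state, the number of starts on link $e$ in $[0,t]$ is at most the renewal count
\[
K_e(t)=1+\max\{l\ge0:X_e(1)+\dots+X_e(l)\le\mu_et\}.
\]
Every moment of $K_e(t)/(1+t)$ is bounded in $t$. Let $V(l)\ge0$ be a fixed integrable function of $X_e(l),\dots,X_e(l+k-1)$. The event $\{l\le K_e(t)\}$ depends only on the first $l-1$ samples. Hence, for every $a>0$,
\[
\E\max_{l\le K_e(t)}V(l)\le a+\E K_e(t)\,\E(V(1)-a)^+,
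\]
which gives
\begin{equation}\label{max}
\E\max_{l\le K_e(t)}V(l)=o(t).
\end{equation}

\section{Stability of the Greedy Max-Weight Algorithm}\label{stability}

Section \ref{prelim} states the lemmas, and Sections \ref{mainproof} and \ref{longproof} prove the two positive theorems. The tail condition and admissibility are assumed throughout this section.

\subsection{Preliminary Materials and Lemmas}\label{prelim}

Let $f$ be one of the functions
\[
f_\infty(Q)=\tfrac12\|Q\|^2,\qquad f_b(Q)=b\sqrt{b^2+\|Q\|^2}-b^2,
\]
where $b>0$. Its gradient $p(Q)$ is $1$-Lipschitz and is a positive multiple of $Q$. Given a set $G$ of links and $r\in(0,1)$, put
\[
v_{i,m}=\mu_{i,m}\,p_i(Q),\qquad v_m^*=\max_{i:(i,m)\in G}v_{i,m},
\]
where an empty maximum is zero. The \emph{shortfall} of a start on link $e=(i,m)$ is $(rv_m^*-v_e)^+$, evaluated just before the start. Let $D(t)$ be the total shortfall of the starts in $[0,t]$.

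If a start on $e$ has positive shortfall and $e^*\in G$ attains $v_m^*$, the greedy choice implies
\begin{equation}\label{greedy}
Y_e\le Y_{e^*}\,v_e/v_m^*<rY_{e^*}.
\end{equation}

\begin{lemma}\label{drift}
If $\rho_G<r<1$, then
\begin{multline*}
\E f(Q(t))+c\,(r-\rho_G)\,\E\int_0^t\|p(Q(s))\|\,ds\\
\le C\big[(1+|Q(0)|+|R(0)|)^2+t+\E D(t)\big].
\end{multline*}
The constants $c,C>0$ depend only on $B_\mu$ and the laws of the samples.
\end{lemma}

The remaining lemmas concern window estimators. Fix $r\in(0,1)$ and put
\[
h_m(x)=\max_j\frac1{\bar F_{j,m}(rx)},
\]
which is finite for finite $x\le\bar x_m$. By \eqref{T} and the de la Vall\'ee Poussin lemma, there is an increasing function $\varphi$ with $\varphi(u)\ge u$ and $\varphi(u)/u\to\infty$ such that $\psi_m=\varphi\circ h_m$ satisfies $\E\psi_m(X_{i,m})<\infty$ for all $i$ and $m$.

\begin{definition}
The \emph{height} of a stored vector $\xi=(x_1,\dots,x_k)$ at server $m$ is $\prod_{u=1}^k\psi_m(x_u)$. The height of link $e$ at time $t$ is denoted by $H_e(t)$. Let $y_m(n)$ be the supremum of $g(\xi)$ over admissible vectors of height at most $n$.
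\end{definition}

Height measures how long a stored vector can keep its link out of use. For $e=(i,m)$, define
\begin{gather*}
\Pi_e(l)=\prod_{u=l}^{l+k-1}\psi_m(X_e(u)),\qquad \Pi=\sum_e\Pi_e(1),\\
W_t=\sum_e\max_{l\le K_e(t)}\big(\Pi_e(l)+X_e(l)/\mu_e\big).
\end{gather*}
These variables do not depend on the initial state. We have $\E\Pi<\infty$, and $\E W_t=o(t)$ by \eqref{max}. Since $\psi_m\ge1$, the following hold for all $s\le t$:
\begin{align}
H_e(s)&\le H_e(0)\,\Pi+W_t,\label{old}\\
H_e(s)&\le W_t\quad\text{if $e$ has at least $k$ starts in $[0,s]$},\label{fresh}\\
|R(s)|&\le(|R(0)|-s)^++W_t.\label{res}
\end{align}

\begin{lemma}\label{hit}
The expected number of further samples that a link of server $m$ needs to reach a reading of at least $r\,y_m(n)$ is $o(n)$, uniformly in its stored vector.
\end{lemma}

The next lemma says that, on a time scale comparable to the heights of the links in $G$, the greedy rule does almost as well as Max-Weight on $G$ with the true rates.

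\begin{lemma}\label{short}
Let $f=f_\infty$, and fix $G$ and $\theta\ge1$. Then $\E D(\theta n)=o(n^2)$, uniformly over the initial states with $|Q(0)|\le n$ and $\max_{e\in G}H_e(0)\le n$.
\end{lemma}

The last lemma does not need the tail condition.

\begin{lemma}\label{regen}
Let $I\subset(0,\infty)$ be a compact interval with $P(X_e\in I)>0$ for all $e$. There are stopping times, called \emph{regenerations}, with the following properties.
\begin{enumerate}
\item At a regeneration the system is empty. The stored samples are independent and have the laws of the $X_e$ conditioned on $I$. They are independent of this and all earlier regeneration times.
\item For every $b$ there are $t_b,p_b>0$ such that, whenever $|Q|+|R|\le b$, a regeneration occurs within time $t_b$ with conditional probability at least $p_b$, whatever is stored.
\end{enumerate}
\end{lemma}

The times between regenerations are therefore i.i.d. If a regeneration occurs almost surely from every state and these times have finite mean, then $Z$ is positive Harris recurrent \cite[Ch.~VI, VII]{Asmussen}. Conversely, if $Z$ has a stationary distribution, the second property gives regenerations a positive rate, so the mean is finite.

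\subsection{Stability Theorem and Proof}\label{mainproof}

\begin{theorem}\label{main}
Consider greedy Max-Weight with any window estimator and any positive rate matrix. Assume the tail condition and admissible initial values.
\begin{enumerate}
\item[(a)] For every $\lambda\in\Lambda$, the system is rate stable.
\item[(b)] For every regular $\lambda\in\Lambda$, the process $Z$ is positive Harris recurrent.
\end{enumerate}
\end{theorem}

\textbf{Proof:} Choose $r<1$ larger than $\rho_G$ for every feasible $G$, and use $f=f_\infty$.

(a) Let $G$ contain all links. For a fixed initial state and large $t$, Lemma \ref{short} applies with $n=t$ and $\theta=1$. Lemma \ref{drift} then gives $\E\|Q(t)\|^2=o(t^2)$.

(b) A link that the system does not need may keep a large height for a long time. The Lyapunov function therefore charges only for the lowest feasible set of links:
\[
\sigma(Z)=|Q|+|R|+\min_{G\text{ feasible}}\ \max_{e\in G}H_e .
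\]
Start from a state with $\sigma=n$, and let $G$ attain the minimum. Fix $\theta\ge2$, and let $\tau$ be an independent time, uniform on $[\theta n/2,\theta n]$. All asymptotic statements below are for fixed $\theta$ and $n\to\infty$, uniformly in the initial state.

\emph{Step 1: the queues drain.} By Lemmas \ref{drift} and \ref{short}, $\E\int_0^{\theta n}|Q(s)|\,ds\le C_1n^2+o(n^2)$, where $C_1$ does not depend on $\theta$. Hence
\begin{equation}\label{drain}
\E|Q(\tau)|\le 2C_1n/\theta+o(n).
\end{equation}
Since $\tau\ge n$, \eqref{res} gives $\E|R(\tau)|=o(n)$.

\emph{Step 2: draining refreshes a feasible set.} Let $U$ be the set of links with at least $k$ starts in $[0,\tau]$. By regularity, every infeasible set $G'$ has $\lambda\notin\mathcal P(G')$. Separation then gives a vector $w\in[0,1]^N$ with
\begin{equation}\label{sep}
\langle w,\lambda\rangle\ge\sum_m\max_{i:(i,m)\in G'}\mu_{i,m}w_i+c_0,
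\end{equation}
where $c_0>0$ can be taken the same for the finitely many $G'$.

By the functional law of large numbers, the following two statements hold for all $t\le\theta n$ with probability $1-o(1)$. At least $\lambda_it-o(n)$ tasks of type $i$ have arrived by time $t$. The number of starts on each link $e$ is at most $\mu_e$ times the time spent on $e$, plus $o(n)$.

Links outside $U$ have fewer than $k$ starts. On the event above, if $U$ is infeasible, then \eqref{sep} with $G'=U$ yields
\[
|Q(\tau)|\ge\langle w,Q(\tau)\rangle\ge c_0\theta n/2-o(n).
\]
Markov's inequality and \eqref{drain} now give
\begin{equation}\label{inf}
P(U\text{ infeasible})\le\frac{4C_1}{c_0\theta^2}+o(1).
\end{equation}

\emph{Step 3: contraction.} If $U$ is feasible, the last term of $\sigma(Z(\tau))$ is at most $W_{\theta n}$, by \eqref{fresh}. Otherwise it is at most $n\Pi+W_{\theta n}$, by \eqref{old} applied to $G$. Therefore
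\[
\E\sigma(Z(\tau))\le\frac{2C_1n}{\theta}+n\,\E[\Pi;\,U\text{ infeasible}]+o(n).
\]
The variable $\Pi$ has a fixed integrable law. By \eqref{inf}, we can choose $\theta$ and then $n_*$ so that
\[
\E\sigma(Z(\tau))\le n/2\qquad\text{whenever }n>n_*.
\]

\emph{Step 4: recurrence.} Repeat this step, which lasts at most $\theta\sigma$, until $\sigma\le n_*$. From a state $z$, the expected total time is at most $2\theta\sigma(z)$.

Then run the process for the time $t_{n_*}$ of Lemma \ref{regen}. It regenerates with probability at least $p_{n_*}$. By \eqref{old} and \eqref{res}, the expected value of $\sigma$ at the end of this attempt is bounded by a constant. Each further attempt therefore takes a bounded expected time, and the expected number of attempts is at most $1/p_{n_*}$.

The expected time to regenerate from $z$ is thus at most $2\theta\sigma(z)$ plus a constant. At a regeneration $\sigma$ is bounded, so the time between regenerations has finite mean. \qed

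\subsection{Queue Lengths under the Longest-Sample Estimator}\label{longproof}

Theorem \ref{main} does not bound the mean queue length, and Section \ref{limits} shows that the mean can be infinite. The longest-sample estimator avoids this, and it needs no regularity.

\begin{theorem}\label{longest}
Consider greedy Max-Weight with the longest-sample estimator. Assume the tail condition and admissible initial values. There is a constant $C'$, depending only on $B_\mu$ and the laws of the samples, such that for every $\lambda\in\Lambda$ and every $b>0$,
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E\min\{\|Q(s)\|,b\}\,ds\le\frac{C'}{1-\rho}.
\]
Hence the time-averaged laws of $Q$ are tight, and $\|Q\|$ has mean at most $C'/(1-\rho)$ under each of their limit points.
\end{theorem}

\textbf{Proof:} Use Lemma \ref{drift} with all links, $r=(1+\rho)/2$, and $f=f_b$. We have $\|p(Q)\|\ge\min\{\|Q\|,b\}/\sqrt2$, and each shortfall is at most $\mu_{\max}b$. It suffices to show that the expected number of starts in $[0,t]$ with positive shortfall is $o(t)$.

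Fix a link $e$. Let $Y^\circ$ be the largest of the initial readings and the samples $X_{e'}(l)$, $l\le K_{e'}(t)$, over the other links $e'$ of the same server. (If there are none, $e$ has no shortfall.) It is independent of the samples of $e$. By \eqref{greedy}, a start on $e$ in $[0,t]$ with positive shortfall has $Y_e<rY^\circ$. Readings never decrease, so there is no such start after $e$ has drawn a sample of at least $rY^\circ$. The expected number of such starts is at most $\E[1/\bar F_e(rY^\circ)]$. This is $o(t)$ by admissibility, \eqref{T}, and \eqref{max}. \qed

\section{Limits of Greedy Scheduling}\label{limits}

\subsection{Consistent Estimators}

\begin{theorem}\label{consistent}
Suppose that every $X_e$ has a density that is positive on $(0,\infty)$, and that $B_\mu$ has rank at least two. There is a non-empty open set of $\lambda\in\Lambda$ on which the following holds for every consistent estimator. Under greedy Max-Weight started empty, with positive probability $\liminf_t Q_i(t)/t>0$ for all $i$.
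\end{theorem}

\textbf{Proof:} Choose types $i,j$ and servers $m,m'$ with $\mu_{i,m}\mu_{j,m'}<\mu_{i,m'}\mu_{j,m}$. Assign $m$ to $i$, assign $m'$ to $j$, and assign each other server to any one type. Let $d$ be the vector of service rates of this assignment.

Move a small fraction $u$ of server $m$ to type $j$ and a small fraction $u'$ of server $m'$ to type $i$, where
\[
\mu_{i,m}/\mu_{i,m'}<u'/u<\mu_{j,m}/\mu_{j,m'}.
\]
Both types gain, and part of the gain can be passed to all other types. So the open set of $\lambda\in\Lambda$ that exceed $d$ in every coordinate is non-empty. Fix such a $\lambda$.

Consider an auxiliary system in which each server, after its current task, serves only its assigned type. Let every queue start within $M$ of a level $n$. By the strong law, there are constants $0<c_1<c_2$ such that, almost surely for all large $n$, every queue lies in
\begin{equation}\label{cone}
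[\,c_1(n+t),\ c_2(n+t)\,]\qquad\text{for all }t\ge0.
\end{equation}

Put $a=2c_2/(c_1\mu_{\min})$. For an assigned link, let $A_e$ be the event that its estimates after $l,l+1,\dots$ samples are all at most $2/\mu_e$. For any other link, let $A_e$ be the event that its estimates after $l$ and $l+1$ samples both exceed $a$.

For large $l$, every $A_e$ has positive probability. For an assigned link this follows from consistency. For any other link, consistency gives $A_e$ positive probability when the rate is $1/(2a)$. The laws of $l+1$ service times under different rates are equivalent, so the same holds at the true rate. Let $A$ be the event that all $A_e$ occur and that the first $l+1$ samples of every link lie in $[x_0,x_1]$. For suitable $0<x_0<x_1$ we have $P(A)>0$.

The following arrival pattern has positive probability and is independent of $A$. First come $l$ bursts for each type. Each consists of $M$ tasks of that type within a time shorter than $x_0/\mu_{\max}$, followed by a gap longer than $x_1/\mu_{\min}$. Then $n$ tasks of every type arrive within a time shorter than $x_0/\mu_{\max}$.

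On $A$, each server starts exactly one task per burst. After the last burst, every link has drawn $l$ or $l+1$ samples, and every queue is within $M$ of $n$. For large $n$, the auxiliary system started at this moment satisfies \eqref{cone} with positive conditional probability. On that event, the index $Q_i/\widehat T_e$ of an assigned link is always at least $c_1(n+t)\mu_{\min}/2$. The index of any other link is below $c_2(n+t)/a$, which is the same number. So the greedy system coincides with the auxiliary one forever. \qed

The theorem applies even if the initial estimates are exactly right. It also covers positive optimistic estimates whose bonus vanishes and depends only on the link's own samples. It does not cover bonuses that grow with time, as in \cite{YSY}.

\subsection{Sharpness of the Tail Condition}

\begin{theorem}\label{sharp}
Let $X$ and $X'$ be positive with mean one, and put $\bar F'(x)=P(X'\ge x)$. Suppose that $\E[1/\bar F'(rX)]=\infty$ for some $r<1$. There is a system with two types and two servers, with deterministic service at server $1$ and sample laws $X'$ and $X$ at server $2$, that has the following property. For a non-empty open set of $\lambda\in\Lambda$, greedy Max-Weight with the last service time as its estimator has no stationary distribution.
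\end{theorem}

\textbf{Proof:} After increasing $r<1$ if necessary, there is $y_0>0$ with
\begin{equation}\label{div}
P(X'<ry_0)>0,\quad \E[1/\bar F'(rX);\,X\ge y_0]=\infty.
\end{equation}
If $X$ is unbounded, any large $y_0$ will do. If $X$ has a finite endpoint $\bar x$, the hypothesis forces $\bar F'(r\bar x)=0$. We then increase $r$ and take $y_0$ just below $\bar x$.

Choose $\beta\in(r,1)$. Let $\mu_{1,2}=\beta$, and let the other three rates be $1$. Let $X_{1,2}=X'$ and $X_{2,2}=X$. Take
\[
\lambda_1<1,\qquad\lambda_2<1,\qquad\lambda_1+\lambda_2>1+\beta .
\]
Then $\lambda\in\Lambda$ and $\lambda_1>\beta$. In Lemma \ref{regen}, choose $I$ so that $Y_{1,2}<ry_0$ with positive probability at a regeneration. After a regeneration, server $1$ has exact estimates and serves a longest queue.

With positive probability, $Y_{1,2}<ry_0$ and the next arrivals all fall within time $\min\{1,y_0\}/2$ of the first. They are two tasks of type $2$, followed by $n$ tasks of each type. Server $2$ then starts a task of type $2$. Its sample $y$ has the law of $X$ and is independent of this event. Condition on a value $y\ge y_0$, and measure time from the end of the burst.

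Consider the auxiliary system in which server $2$, after this task, serves only type $1$. Fix a small $\eta>0$. For large $n$, with probability at least $3/4$, the arrival processes and the renewal process of link $(1,2)$ stay within $\eta(n+t)$ of their linear trends for all $t$. This event does not depend on $y$. On it,
\[
Q_1+Q_2\ge2n+(\lambda_1+\lambda_2-1-\beta)t-O(\eta)(n+t).
\]
While $Q_2>Q_1$, server $1$ starts only tasks of type $2$, so the trend of $Q_2-Q_1$ is at most $\lambda_2-1-\lambda_1+\beta<0$. Hence $Q_2-Q_1\le O(\eta)(n+t)$ at all times. For small $\eta$ it follows that $Q_1>0$ and $\beta Q_1\ge rQ_2$ forever.

Let $L(y)=\lfloor1/(4\bar F'(ry))\rfloor\le\infty$. With probability at least $3/4$, the next $L(y)$ samples of link $(1,2)$ are all below $ry$. While its reading is below $ry$,
\[
\beta Q_1/Y_{1,2}>Q_2/y,
\]
so the greedy system follows the auxiliary one. With probability at least $1/2$, there are therefore at least $L(y)$ starts before the system next empties.

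By \eqref{div}, the expected number of starts between regenerations is infinite. By Wald's identity for the arrivals, so is the expected time between them. Thus $Z$ has no stationary distribution. \qed

\textbf{Remark.} Apply this construction to exponential $X$ and $X'$, with $1/2<r<\beta$. The tail condition holds, so $Z$ is positive recurrent for regular $\lambda$. But with probability bounded away from zero, a large sample $y$ makes the queues grow linearly for a time of order $e^{ry}$. Since $\E e^{2rX}=\infty$, the stationary mean queue length is infinite.

\section{Related Work}\label{related}

Max-Weight and its quadratic drift analysis are due to Tassiulas and Ephremides \cite{TE}, and Lemma \ref{drift} is a form of that analysis. Drift over a horizon proportional to the size of the state is a standard tool \cite{MT,Dai}.

For unknown service rates, \cite{YN} explores with a decaying probability. Krishnasamy et al.\ \cite{KAJS} show that the greedy $c\mu$ rule needs no exploration with one server. For parallel servers they give a counterexample and add conditional exploration. Yang, Srikant, and Ying \cite{YSY} give a counterexample for Max-Weight with empirical means, and repair it with discounted confidence bounds. Van Kempen et al.\ \cite{KSSW} study the learning of shortest-expected-delay routing. Theorem \ref{consistent} extends the lock-in examples of \cite{YN,KAJS,YSY} to all consistent link estimators and all positive matrices of rank at least two. The underlying obstruction is the closed-loop identification problem of Borkar and Varaiya \cite{BV}.

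Other policies avoid estimates altogether. Longest-queue-first is throughput-optimal on trees \cite{BT}. The robust policy of \cite{PWZ} is rate stable when the rates factorize and the server speeds are known. Switching-curve policies fail for general rates already with two servers \cite{UZ}. For bandits, greedy learning is known to succeed when contexts are diverse \cite{BBK}. Theorem \ref{main} uses no such structure.

The mechanism described in Section \ref{algorithm} has precedents in behavioral models of choice. Sarin and Vahid \cite{SV} show that a greedy agent who updates only the assessment of the chosen action, with a constant step, settles on a maxmin action. Denrell and March \cite{DM} study the resulting bias against variable alternatives, which they call the hot stove effect. These papers concern one agent with fixed alternatives. Here the same bias selects the Max-Weight choice, because under \eqref{T} the extreme service times at a server are proportional to the means. For a single law, \eqref{T} is the criterion of Resnick and Tomkins \cite{RT} for the almost sure stability of sample maxima.

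\section{Conclusion and Future Work}\label{conclusion}

Under the tail condition and with admissible initial values, Max-Weight needs no exploration to sustain the full capacity of an affinity system with unknown rates. The last service time on each link is enough for rate stability, and for positive recurrence at every regular arrival rate vector. The longest service time gives a steady-state bound of the same order as the usual bound for known rates.

Three questions remain. We do not know whether regularity can be removed from Theorem \ref{main}(b). Our window argument does not cover untruncated exponential smoothing. Finally, the proofs use the fact that a server sees each sample before its next decision. Under immediate routing, as in GB-PANDAS, tasks that are already queued keep overwriting the estimate, and it is open which greedy estimators then achieve full throughput.

\begin{thebibliography}{99}
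\bibitem{YN} A.~Yekkehkhany and R.~Nagi, ``Blind GB-PANDAS: A blind throughput-optimal load balancing algorithm for affinity scheduling,'' arXiv:1901.04047, 2019.
\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, 1992.
\bibitem{Stolyar} A.~L. Stolyar, ``MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic,'' \emph{Ann. Appl. Probab.}, vol.~14, 2004.
\bibitem{KAJS} S.~Krishnasamy, A.~Arapostathis, R.~Johari, and S.~Shakkottai, ``On learning the $c\mu$ rule in single and parallel server networks,'' arXiv:1802.06723, 2018.
\bibitem{YSY} Z.~Yang, R.~Srikant, and L.~Ying, ``Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB,'' arXiv:2209.01126, 2022.
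\bibitem{Asmussen} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd~ed. Springer, 2003.
\bibitem{MT} S.~P. Meyn and R.~L. Tweedie, ``State-dependent criteria for convergence of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~4, 1994.
\bibitem{Dai} J.~G. Dai, ``On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol.~5, 1995.
\bibitem{KSSW} S.~van Kempen, J.~Sanders, F.~Sloothaak, and M.~G. Wolf, ``Learning adaptive SED for heterogeneous load balancing,'' arXiv:2609.06881, 2026.
\bibitem{BV} V.~Borkar and P.~Varaiya, ``Adaptive control of Markov chains, I: Finite parameter set,'' \emph{IEEE Trans. Automatic Control}, vol.~24, 1979.
\bibitem{BT} G.~Baharian and T.~Tezcan, ``Stability analysis of parallel server systems under longest queue first,'' \emph{Math. Methods Oper. Res.}, vol.~74, 2011.
\bibitem{PWZ} R.~Pedarsani, J.~Walrand, and Y.~Zhong, ``Robust scheduling for flexible processing networks,'' \emph{Adv. Appl. Probab.}, vol.~49, 2017.
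\bibitem{UZ} G.~Unlu and Y.~Zhong, ``Instability and stability of parameter agnostic policies in parallel server systems,'' abstract, \emph{Reinforcement Learning for Stochastic Networks}, Toulouse, 2024.
\bibitem{BBK} H.~Bastani, M.~Bayati, and K.~Khosravi, ``Mostly exploration-free algorithms for contextual bandits,'' \emph{Management Science}, vol.~67, 2021.
\bibitem{SV} R.~Sarin and F.~Vahid, ``Payoff assessments without probabilities: A simple dynamic model of choice,'' \emph{Games and Economic Behavior}, vol.~28, 1999.
\bibitem{DM} J.~Denrell and J.~G. March, ``Adaptation as information restriction: The hot stove effect,'' \emph{Organization Science}, vol.~12, 2001.
\bibitem{RT} S.~I. Resnick and R.~J. Tomkins, ``Almost sure stability of maxima,'' \emph{J. Appl. Probab.}, vol.~10, 1973.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{drift}}

Here $C$ may change from line to line. It can be chosen independent of $\lambda$, since $\Lambda$ is bounded.

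Because $p$ is $1$-Lipschitz, an arrival of type $i$ changes $f$ by at most $p_i+\frac12$, and a start of type $i$ changes it by at most $-p_i+\frac12$. The expected number of arrivals and starts in $[0,t]$ is at most $C(1+t)$. The definition of $\rho_G$ gives $\sum_i\lambda_ip_i\le\rho_G\sum_mv_m^*$. With $J=\E\int_0^t\sum_mv_m^*\,ds$, we obtain
\begin{multline}\label{a1}
\E f(Q(t))\le f(Q(0))+\rho_GJ\\
-\E\sum_{\text{starts}}p_i+C(1+t).
\end{multline}
The sum is over the starts in $[0,t]$. In it, $i$ is the type started and $p_i$ is evaluated just before the start.

A server idles only when $Q=0$, and then $v_m^*=0$. So $J$ is bounded by the integrals of $v_m^*$ over the services that begin in $[0,t]$ and those in progress at time $0$.

Consider a service of length $S$ on link $e=(i,m)$. During it, $v_m^*$ exceeds its value just before the start by at most $\mu_{\max}$ times the number of changes of $Q$. Given $S$ and the past, the mean number of changes is at most $C(1+S)$, by the renewal bounds for the other servers. The length $S$ is independent of the past, with mean $1/\mu_e$ and finite variance. The conditional mean of the integral is thus at most $v_m^*/\mu_e+C$, with $v_m^*$ evaluated before the start.

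The same argument bounds the contribution of the initial services by $C(1+|Q(0)|+|R(0)|)^2$, and this quantity also bounds $f(Q(0))$. At each start,
\[
rv_m^*/\mu_e\le p_i+(rv_m^*-v_e)^+/\mu_e .
\]
Consequently,
\begin{multline}\label{a2}
rJ\le\E\sum_{\text{starts}}p_i+C\,\E D(t)+Ct\\
+C(1+|Q(0)|+|R(0)|)^2.
\end{multline}
Add \eqref{a1} and \eqref{a2}. Every type has a link in $G$, because $G$ is feasible. Hence $\sum_mv_m^*\ge\mu_{\min}\|p\|/\sqrt N$, and the lemma follows. \qed

\subsection{Proof of Lemma \ref{hit}}

Let $q(n)$ be the supremum of $\prod_uh_m(x_u)$ over the admissible vectors $\xi=(x_1,\dots,x_k)$ of height at most $n$. If this product exceeds $\sqrt n$, its largest factor is at least $n^{1/(2k)}$. Since $\varphi(u)\ge u$, we get
\[
q(n)\le\sqrt n+n\sup_{u\ge n^{1/(2k)}}\frac{u}{\varphi(u)}=o(n).
\]
For any such $\xi$, a batch of $k$ fresh samples on a link of server $m$ dominates $r\xi$ coordinatewise with probability at least $1/q(n)$. In that case the reading after the batch is at least $g(r\xi)=rg(\xi)$.

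Letting $g(\xi)$ increase to $y_m(n)$ shows that each batch gives a reading of at least $ry_m(n)$ with probability at least $1/q(n)$. Disjoint batches are independent, so the expected number of samples needed is at most $kq(n)$. \qed

\subsection{Proof of Lemma \ref{short}}

The total $D(\theta n)$ is at most $\mu_{\max}\sum_eK_e(\theta n)$ times the sum of $n$ and the number of arrivals. So $D(\theta n)/n^2$ is bounded in $L^2$, and it suffices to prove that it tends to zero in probability, uniformly in the initial state.

Fix $\eta\in(0,1)$. For a large constant $a$ and all large $n$, the event
\[
E_1=\{\Pi\le a,\ W_{\theta n}\le n\}
\]
has probability at least $1-\eta$. On $E_1$, \eqref{old} shows that every link of server $m$ in $G$ has a reading of at most $y_m^\circ=y_m((a+1)n)$ throughout $[0,\theta n]$.

Cover $[0,\theta n]$ by $\lceil\theta/\eta\rceil$ consecutive blocks of length at most $\eta n$. Let $E_2$ be the event that no block contains more than $C_2\eta n$ arrivals and starts. The starts on a link $e$ within a block use consecutive samples, and all but the last of these sum to at most $\mu_e\eta n$. By the functional law of large numbers, $P(E_2)\to1$ uniformly, for a constant $C_2$ that does not depend on $\eta$. On $E_2$, each difference $rv_m^*-v_e$ varies by at most $C_3\eta n$ within a block, where $C_3=2\mu_{\max}C_2$.

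Call a link $e$ of server $m$ \emph{poor} in a block if $rv_m^*-v_e>C_3\eta n$ at the beginning of the block. On $E_2$, a start on a link that is not poor has shortfall at most $2C_3\eta n$. These starts contribute at most $2C_2C_3(\theta+1)\eta n^2$ in total.

On $E_1\cap E_2$, a poor link has $v_e<rv_m^*$ throughout the block. By \eqref{greedy}, it can be chosen only while $Y_e<ry_m^\circ$. Its reading changes only when it is chosen. So once the reading reaches $ry_m^\circ$, the link is not chosen again in that block.

The samples that are unused at the beginning of a block are independent of the past. By Lemma \ref{hit}, the number of starts on a poor link in a block is therefore bounded, on $E_1\cap E_2$, by a variable of mean $o(n)$. Each such start has shortfall $O(n)$, and the numbers of links and blocks are fixed. These starts contribute $o(n^2)$ in probability. Since $\eta$ was arbitrary, the lemma follows. \qed

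\subsection{Proof of Lemma \ref{regen}}

Write $I=[x_0,x_1]$, and divide time into slots of a fixed large length. Call a slot \emph{successful} if the following three conditions hold.
\begin{itemize}
\item The system is empty when the slot begins.
\item The arrivals in the slot form $k$ bursts for each type. Each burst consists of $M$ tasks of that type within a time shorter than $x_0/\mu_{\max}$, and is followed within the slot by a gap longer than $x_1/\mu_{\min}$.
\item The next $k$ samples of every link lie in $I$.
\end{itemize}
The regenerations are the ends of the successful slots.

In a successful slot, each burst finds the system empty and gives exactly one task to each server, whatever the estimates are. At the end of the slot the system is empty, and each link stores its $k$ new samples. The second and third conditions are independent of each other and of the past. This proves the first property.

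Now suppose that $|Q|+|R|\le b$. With a probability bounded below in terms of $b$, the next $\lceil b\rceil$ samples of every link are at most $x_1$, and no task arrives for a time equal to $b+bx_1/\mu_{\min}$ plus one slot. The system is then empty at the beginning of some slot within that time. The first slot that begins with an empty system is successful with a fixed positive conditional probability. This proves the second property. \qed

\end{document}
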